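# Limits of the Two-Stage Forest Lasso on a Lattice: A Polynomial Loss for the Spatial Tree and a Near-Minimax Rate for the All-Pairs Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forest lasso estimates spatially clustered coefficients in two stages. It averages fused lasso fits over several spanning trees, and then refits an adaptive lasso on the minimum spanning tree of the averaged differences. Both stages use the same data. We analyze the final estimator on a lattice of $n$ sites, with one $\pm1$ covariate, a known intercept and Gaussian errors. For separated cluster values and $V$ boundary edges, the minimax total squared error is $V$ up to logarithms. If the second tree may join any two sites, the forest lasso attains this rate up to logarithms, even with one pilot tree. If the second tree must follow the lattice, it loses a polynomial factor. For up to $n^\gamma$ uniform or random-weight minimum spanning trees with a common penalty, we construct signals on which the error is at least of order $Vn^\gamma$ for every value of both penalties. Here $\gamma>0$ is a very small constant. When the pilot penalty and the number of trees are polylogarithmic and $V\asymp\sqrt n$, the worst-case mean squared error is at least $n^{-6/13}$, against the optimal $n^{-1/2}$, up to logarithms.

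*Keywords:* Adaptive lasso; Forest lasso; Gaussian isoperimetry; Minimum spanning tree; Spatial coefficient clustering.

## 1 Introduction

In environmental and social data, a regression relationship often holds within a region and changes sharply at its border. Fusion penalties can find such regions, and restricting the penalty to a spanning tree makes the computation cheap. A tree chosen in advance, however, may cross the borders many times. The forest lasso of Zhang et al. (2024) therefore learns the tree and its edge weights from an average of pilot fits. In their simulations it is both faster and more accurate than the fused lasso on the whole spatial graph.

It is difficult to determine how accurate this procedure can be. First, the guarantee of Zhang et al. (2024) assumes that the adaptive weights have suitable orders, and this is not verified for the weights that the algorithm produces. Second, the adaptive tree depends on the noise that it is then used to remove. It might amplify or cancel this noise, so results for fixed trees apply in neither direction. Third, the weights are defined for all pairs of locations, whereas spatial contiguity suggests taking the tree inside the spatial graph. These two readings give different estimators, which we call the *all-pairs* and the *spatial* forest lasso.

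We study both on a lattice, with one $\pm1$ covariate, a known intercept, Gaussian errors and a common penalty for the pilot trees. Our main results are as follows.

- **The all-pairs version is nearly minimax.** For separated cluster values, one pilot tree and tuning that depends only on $n$ suffice. No assumption is made on the adaptive weights.
- **Tuning cannot make the spatial version minimax.** With at most $n^\gamma$ standard random pilot trees, it is worse than the graph lasso by a polynomial factor for all values of both penalties. This already happens with two clusters, one of which is small.
- **The gap is explicit for polylogarithmic pilots.** With the pilot tuning that makes the all-pairs version nearly optimal, the spatial version cannot beat $n^{-6/13}$, up to logarithms, on a class with minimax rate $n^{-1/2}$. This holds for arbitrary pilot trees.

Section 2 reviews earlier work, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their scope. The supplementary material contains the proofs.

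## 2 Related Works

Li and Sang (2019) introduced the spanning tree penalty for spatially clustered coefficients. Zhang et al. (2019) adapted the tree to the data using replicates at each site. The forest lasso replaces these replicates by repeated trees, and combines them with the adaptive lasso of Zou (2006).

Most risk bounds concern graphs that do not depend on the data. On the square lattice, Hütter and Rigollet (2016) showed that the graph lasso, with penalty of order $\log n$, has total squared error $O_P(V\log^2 n)$ for signals with $V$ boundary edges. Padilla et al. (2018) obtained the mean squared error $(t/n)^{2/3}$ for signals of total variation $t$ on a depth-first search chain, and they proposed averaging several chains. Fan and Guan (2018) showed that an $\ell_1$ fusion penalty can miss the minimax rate attained by an $\ell_0$ penalty. Xu et al. (2020) obtained near-optimal rates by $\ell_0$ projections on spanning trees. None of these results covers a tree and weights computed from the response.

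The all-pairs version fuses neighbors in the sorted order of the pilot. This idea underlies the CARDS method of Ke et al. (2015). Their theory requires the pilot order, or a coarsening of it, to agree with the true groups. Our bound allows the misordering that occurs near boundaries when each site has one observation.

Our main tool is a stability bound for the adaptive tree. It uses geometric influences (Keller et al., 2012), the idea of counting sign changes along a path in Gaussian space (Kane, 2011), and a reduction from dynamic minimum spanning trees (Eppstein, 1994). We localize the pilot by a disagreement argument in the spirit of van den Berg and Maes (1994).

## 3 Model and Method

Let $G=(\mathcal V,\mathcal E)$ be the $N\times N$ nearest-neighbor lattice, with $n=N^2$. In the model $Y(s)=g(s)+x(s)\beta(s)+\epsilon(s)$, take $g$ known, $x(s)\in\{-1,1\}$ and independent standard Gaussian errors. The transformation $y=x(Y-g)$ preserves the least squares criterion and gives
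$$y=\beta+\epsilon,\qquad \epsilon\sim N(0,I_n).$$

### 3.1 Forest Lasso Penalty

Let $T_1,\dots,T_Q$ be spanning trees of $G$, and let $\lambda\ge0$. The pilot is
$$\bar\beta=\frac1Q\sum_{q=1}^Q b^{T_q}(y),\qquad b^T(y)=\arg\min_b\ \tfrac12\|y-b\|^2+\lambda\sum_{uv\in T}|b_u-b_v|.$$
Put $w_{uv}=|\bar\beta_u-\bar\beta_v|$. Let $T^*$ be the minimum spanning tree for these weights, with ties broken by a fixed order of the edges. For $\mu>0$, the final estimator is
$$\hat\beta=\arg\min_b\ \tfrac12\|y-b\|^2+\mu\sum_{uv\in T^*}\frac{|b_u-b_v|}{w_{uv}}. \tag{1}$$
A tree edge of weight zero imposes $b_u=b_v$. We write $\hat\beta^{\rm sp}$ when $T^*$ is taken in $G$, and $\hat\beta^{\rm all}$ when it is taken in the complete graph on $\mathcal V$.

We use two assumptions on the pilot trees. Distances on the lattice are in the maximum norm.

- **(A1)** The trees are jointly independent of $\epsilon$, and $Q\le n$.
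- **(A2)** There are constants $\kappa\in(0,1]$ and $C_\kappa$ with the following property. For each $q$, each edge $uv$ of $G$ in $[N/4,3N/4]^2$ and each $1\le D\le N/8$, the $T_q$-path from $u$ to $v$ goes beyond distance $D$ from $u$ with probability at most $C_\kappa D^{-\kappa}$.

Only Theorem 2 needs (A2). Section A verifies it for the uniform spanning tree and for the minimum spanning tree of independent uniform weights.

### 3.2 Signal Classes

Fix $\delta\in(0,1]$. Let $\mathcal F(V)$ consist of the $\beta\in[0,1]^n$ whose distinct values differ by at least $\delta$, and for which $\beta_u\ne\beta_v$ on at most $V$ edges of $G$. For $4\le V\le n$, every estimator has worst-case risk $\mathbb E\|\hat\beta-\beta\|^2\ge cV$ on this class. This standard bound follows by giving $\lfloor V/4\rfloor$ sites independent Bernoulli$(1/2)$ values and setting the others to zero.

An *island* is an $r\times r$ square. Its *tile* is the concentric square of side $r+4r^2$. A *$(k,r)$-island signal* is the indicator of $k$ islands whose tiles are disjoint and lie in the lattice. It has $k+1$ contiguous clusters and belongs to $\mathcal F(4kr)$.

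## 4 Theoretical Properties

All statements are for sufficiently large $n$. We begin with the all-pairs version.

**Theorem 1.** *Assume (A1), and take $\lambda=\log^2n$ and $\mu=\log^{14}n$. For every $V\ge1$,*
$$\sup_{\beta\in\mathcal F(V)}\mathbb E\|\hat\beta^{\rm all}-\beta\|^2\le CV\log^{26}n.$$

Sorting the pilot groups together sites with similar noise. We show that wherever this creates a large noise sum, consecutive pilot values are so close that the reciprocal weight dominates it.

The next lemma shows that the spatial tree cannot remove the noise in this way. Throughout,
$$\ell=\lceil C_0(1+\lambda)^2\log^2n\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 1.** *Assume (A1). Let $\mu_0,\omega\ge1$, and suppose that $R=\lceil(\omega Q\mu_0\ell^{24})^2\rceil\le n^{0.3}$. For every $\beta\in[0,1]^n$, with probability at least $1-\omega^{-1}-O(n^{-5})$,*
$$\inf_{0<\mu\le\mu_0}\|\hat\beta^{\rm sp}-\beta\|^2\ge cn/R^3.$$

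The proof resamples the mean of the noise on blocks of side about $R$. Adding a constant to a block changes weights only near its edge, and we show that this alters few edges of $T^*$. The tree therefore cannot arrange for the block means to cancel.

Lemma 1 rules out making both penalties small. A large value of either penalty erases small clusters, which gives the main result.

**Theorem 2.** *Assume (A1) and (A2), put $\gamma=10^{-6}\kappa$, and let $Q\le n^\gamma$. Let $1\le k\le\sqrt n$, $r=\lceil n^\gamma\rceil$ and $V=4kr$. There is a $(k,r)$-island signal, depending only on $n$, $k$ and the law of the trees, such that for every $\lambda\ge0$,*
$$\mathbb P\Big\{\inf_{\mu>0}\|\hat\beta^{\rm sp}-\beta\|^2\ge \frac{Vn^\gamma}{32}\Big\}\ge1-n^{-\gamma}.$$

On the same signal, the graph lasso and $\hat\beta^{\rm all}$ have error at most $V$ up to logarithms. The infimum covers every data-driven choice of $\mu$. By a union bound, the conclusion also holds with probability tending to one when $\lambda$ is selected from a fixed grid of $o(n^\gamma)$ values.

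The gap is larger for pilots tuned as in Theorem 1.

**Theorem 3.** *Assume (A1), and let $Q,\lambda\le\log^a n$ for a fixed $a$. Let $1\le k\le\sqrt n$ and $r=\lfloor(n/k)^{1/14}\rfloor$. There is a constant $C_a$ such that, for every $(k,r)$-island signal, with probability tending to one,*
$$\inf_{\mu>0}\|\hat\beta^{\rm sp}-\beta\|^2\ge kr^2/\log^{C_a}n.$$

For $k=\lfloor n^{6/13}\rfloor$, the signal lies in $\mathcal F(4\sqrt n)$. Up to logarithms, the mean squared error is then at least $n^{-6/13}$ for $\hat\beta^{\rm sp}$ and at most $n^{-1/2}$ for $\hat\beta^{\rm all}$. For $k=1$, the corresponding bounds on the total squared error are $n^{1/7}$ and $n^{1/14}$.

## 5 Discussion

In the setting studied here, the graph in which the adaptive tree is built decides whether the forest lasso is nearly minimax. The all-pairs tree requires only a sort. Contiguous clusters can still be reported by splitting each fitted level set into connected components.

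Several questions remain open. The exponent $\gamma$ and the logarithmic powers are far from optimized, and we do not determine the exact rate of $\hat\beta^{\rm sp}$. The results are asymptotic and do not conflict with the simulations of Zhang et al. (2024). Our lower bounds use small clusters, so they leave open the case in which every cluster occupies a fixed fraction of the domain. We also do not treat a jointly estimated spline intercept, several covariates, separately tuned pilot trees, or more than $n^\gamma$ trees in Theorem 2.

---

# SUPPLEMENTARY MATERIAL

## A Assumptions

We verify (A2) for two tree distributions. Both arguments are standard; see Aizenman et al. (1999) for related crossing estimates.

*Minimum spanning tree.* Call an edge open if its uniform weight is at most $1/2$. By the Russo–Seymour–Welsh theorem (Grimmett, 1999, Section 11.7), an annulus of radius ratio nine about $u$ contains, with probability bounded below, an open circuit surrounded by a closed dual circuit. Disjoint annuli are independent. Such a pair of circuits therefore surrounds $uv$ within distance $D$, except with probability $CD^{-\kappa}$.

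If the tree path from $u$ to $v$ went farther, one of its subpaths would join two vertices of the open circuit and use a closed edge. This is impossible, because a minimum spanning tree path minimizes the largest weight between its endpoints.

*Uniform spanning tree.* The event that $u$ and $v$ are connected by tree edges inside the box of radius $D$ is increasing. Identifying all vertices outside the box can only decrease its probability (Lyons and Peres, 2016, Chapters 4 and 10). Apply Wilson's algorithm rooted at the identified vertex, starting from $u$ and then $v$. The event fails only if a random walk from $v$ exits the box before meeting a given path from $u$ to the outside. By the discrete Beurling estimate (Kesten, 1987), this has probability at most $CD^{-1/2}$.

## B Notations

We write $f(A)=\sum_{u\in A}f_u$. The constants $c,C$ may depend on $\delta,\kappa,C_\kappa$. *With high probability* (w.h.p.) means with probability $1-O(n^{-5})$. In particular, w.h.p. $\|\epsilon\|_\infty\le4\sqrt{\log n}$ and $\|y\|_\infty\le\log n$. We assume (A1) throughout and condition on the pilot trees, except when using (A2).

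We use three standard facts about the fused lasso $b$ on a tree with edge penalties $\lambda_{uv}\in[0,\infty]$.

**(F1)** We have $\|b\|_\infty\le\|y\|_\infty$. The KKT conditions give a flow $z_{uv}=-z_{vu}$ on the tree edges such that $|z_{uv}|\le\lambda_{uv}$, $z_{uv}=\lambda_{uv}$ when $b_u>b_v$, and
$$(y-b)(A)=\sum_{u\in A,\ v\notin A}z_{uv}\qquad\text{for every set }A.$$

**(F2)** For fixed penalties, $y\mapsto b$ is odd, is 1-Lipschitz, and commutes with adding constants. It is affine on each of finitely many polyhedra.

**(F3)** For a common penalty $\lambda$, root the tree and define
$$f_v(t)=y_v-t+\sum_{v'\text{ child of }v}m_{v'}(t),\qquad m_v(t)=\max\{-\lambda,\min\{\lambda,f_v(t)\}\}.$$
The fit at the root is the unique zero of $f_{\rm root}$. Every other $b_v$ is the projection of its parent's fit onto the interval $\{t:|f_v(t)|\le\lambda\}$. This is the dynamic program of Kolmogorov et al. (2016): $-f_v(t)$ is the derivative of the least cost of the subtree at $v$, given $b_v=t$. By induction, if this subtree has $j$ vertices, then the message $m_v$ is nonincreasing, $j$-Lipschitz and piecewise linear with at most $2j$ knots.

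Let $W_u$ be the *window* of sites within distance $\ell$ of $u$. Let $T_q^u$ be the subtree of vertices within $\ell$ steps of $u$ in $T_q$. It lies in $W_u$. Define the localized pilot by
$$\tilde\beta_u(y)=\frac1Q\sum_{q=1}^Q b^{T_q^u}(y)_u.$$

## C Supporting Lemmas

**Lemma 2 (localization).**

*(i) The function $\tilde\beta_u$ depends only on $y|_{W_u}$. It is odd, 1-Lipschitz and piecewise affine, and it increases by $t$ when $t$ is added on $W_u$. As a function of any one coordinate, it has at most $CQ\ell^2$ knots.*

*(ii) For each $\beta\in[0,1]^n$, w.h.p. $\tilde\beta(y)=\bar\beta(y)$.*

*Proof.* (i) Only the knot count does not follow from (F2). To vary $y_v$, root $T_q^u$ at $v$. The messages do not depend on $y_v$, so the root fit is monotone in $y_v$ with at most $C\ell^2$ knots. The fit at $u$ is its projection onto a fixed interval, which adds at most two knots.

(ii) Root $T_q$ at $u$, and let $t=b^{T_q}(y)_u$. Set $m_v^\pm=\pm\lambda$ at depth $\ell+1$, and run both recursions upward at this $t$. By monotonicity, the messages of the full and the truncated tree lie in $[m_v^-,m_v^+]$. Call $v$ *undecided* if $m_v^-<m_v^+$. If no child of $u$ is undecided, the two fits agree at $u$.

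Otherwise, note that each undecided vertex of depth at most $\ell$ has an undecided child. Descend by always choosing the undecided child with the smallest subtree. Whenever there is a choice, the subtree size at least halves, so there are at most $\log_2n$ choices. Hence there is a descending path $v_0,\dots,v_{j+1}$, with $j\ge\ell/(2\log_2n)$, on which each $v_i$, $1\le i\le j$, is undecided and has $v_{i+1}$ as its only undecided child.

Let $\zeta_i(t)$ be $y_{v_i}-t$ plus the true messages from the neighbors of $v_i$ off this path. Since $m_{v_i}^+>-\lambda$ and $m_{v_i}^-<\lambda$,
$$m_{v_i}^+-m_{v_{i+1}}^+\le\zeta_i(t)\le m_{v_i}^--m_{v_{i+1}}^-.$$
Thus every sum of consecutive $\zeta_i(t)$ lies in $[-2\lambda,2\lambda]$. These sums are $n$-Lipschitz in $t$, and $|t|\le\log n$ w.h.p. They therefore all lie in $[-2\lambda-1,2\lambda+1]$ at some $t'\in n^{-1}\mathbb Z\cap[-n,n]$.

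Now fix the path and $t'$, and condition on the data outside $\{v_1,\dots,v_j\}$. Sums over disjoint runs of length $\lceil(4\lambda+2)^2\rceil$ are independent Gaussians. Each falls in the stated interval with probability less than $1/2$. For large $C_0$ there are at least $15\log_2n$ runs. A union bound over $n^2$ paths, $3n^2$ values of $t'$ and $Q$ trees completes the proof. ∎

**Lemma 3 (size of a pilot fit).** *W.h.p. the following holds simultaneously for all $q$, $\lambda>0$, $\rho\ge0$ and $\beta$. If $|\beta(A)|\le\lambda/2+\rho|A|$ for every connected set $A$, then*
$$\|b^{T_q}(y)\|_\infty\le\max\{|y(\mathcal V)|/n,\ \rho+10\lambda^{-1}\log n\}.$$

*Proof.* A tree has at most $2n^j$ connected sets with $j\ge1$ outgoing edges. By a union bound, w.h.p. all such sets in all $Q$ trees satisfy
$$|\epsilon(A)|\le\sqrt{20j|A|\log n}\le\lambda j/2+10\lambda^{-1}|A|\log n.$$
Let $A$ be a component of the set where the fit attains its maximum $t$. By (F1), $t|A|=y(A)-\lambda j$. If $j=0$, then $t=y(\mathcal V)/n$. Otherwise $t\le\rho+10\lambda^{-1}\log n$. The minimum is treated in the same way. ∎

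**Lemma 4 (spacings).** *Fix $I\subset\mathcal V$, and put $\xi_u=\tilde\beta_u(\epsilon)$. W.h.p., every interval $(a,a')\subset[-1,1]$ that contains no $\xi_u$ with $u\in I$ satisfies*
$$(a'-a)\min\big(\#\{u\in I:\xi_u\le a\},\ \#\{u\in I:\xi_u\ge a'\}\big)\le C\ell^2\log n.$$

*Proof.* Fix $0\le t<t'\le1$. Put $h=t'-t$, $p_u=\mathbb P(\xi_u\ge t')$ and $p'_u=\mathbb P(t<\xi_u<t')$. The Gaussian isoperimetric inequality (Borell, 1975) states that the open $h$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+h)$. Since $\xi_u$ is 1-Lipschitz and symmetric,
$$\tfrac12\ge p_u+p'_u\ge\Phi(\Phi^{-1}(p_u)+h).$$
On the negative axis $(\log\Phi)'\ge1/2$, so $p'_u\ge hp_u/2$.

Split $I$ into at most $(2\ell+1)^2$ classes within which the windows are disjoint. In one class, let $H$ count the $\xi_u\ge t'$, and let $E$ be the event that none lies in $(t,t')$. Independence gives
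$$\mathbb E\big[\mathbf 1_E(1+h/2)^H\big]=\prod_u(1-p'_u+hp_u/2)\le1.$$
Hence $\mathbb P(E,\ H\ge30h^{-1}\log n)\le n^{-10}$. Take a union bound over the classes, over $t,t'\in n^{-1}\mathbb Z\cap[0,1]$, and over $\pm\epsilon$.

The claim is trivial if $a'-a\le8/n$. Otherwise, by symmetry, we may assume $a+a'\ge0$. Choose grid points $t<t'$ in $[(a+a')/2,a']$ with $t'-t\ge(a'-a)/4$, and sum the bound over the classes. ∎

In the remaining lemmas, $w_{uv}(y)=|\tilde\beta_u(y)-\tilde\beta_v(y)|$, and $T(y)$ is the minimum spanning tree of $G$ for these weights.

**Lemma 5 (stability of the adaptive tree).** *Let $B$ be a rectangle with side lengths in $[R,2R]$. Obtain $\epsilon'$ from $\epsilon$ by independently resampling its component along $\mathbf 1_B$. Then, for every $\beta$ and $R$,*
$$\mathbb E\,|T(\beta+\epsilon)\,\triangle\,T(\beta+\epsilon')|\le CQ\ell^9.$$

*Proof. Step 1: an influence formula.* There is a finite hyperplane arrangement on whose open chambers every $w_e-w_f$ has constant sign in $\{-,0,+\}$. The tree is constant on each chamber. For a facet $F$, let $\nu_F$ be a unit normal, and let $\sigma_F$ be the surface integral over $F$ of the $N(\beta,I_n)$ density. Let $J_F$ be the size of the symmetric difference of the trees on the two sides of $F$. Define
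$$\mathcal I(h)=\sum_FJ_F\sigma_F|\langle\nu_F,h\rangle|.$$

For a unit vector $h$, write $\epsilon=\epsilon^\perp+Zh$. Almost surely, the line $s\mapsto\beta+\epsilon^\perp+sh$ meets the arrangement only in transversal crossings of facets. Projection of $F$ onto $h^\perp$ has Jacobian $|\langle\nu_F,h\rangle|$. With $\varphi$ the standard normal density, this gives
$$\mathcal I(h)=\mathbb E\sum_{\text{crossings }s}J_{F(s)}\varphi(s). \tag{2}$$
A point $s$ lies between two independent standard normal variables with probability $2\Phi(s)\Phi(-s)\le C\varphi(s)$. The expectation in the lemma is therefore at most $C\,\mathcal I(\mathbf 1_B)/R$.

*Step 2: only the edge of $B$ contributes.* If $J_F>0$, some $w_e-w_f$ has different signs on the two sides of $F$. For $e=uv$, put $W_e=W_u\cup W_v$. By Lemma 2(i), $w_e-w_f$ is invariant under translation by any vector that is constant on $W_e$ and on $W_f$. Every such vector is orthogonal to $\nu_F$, since otherwise a small translation along it would cross $F$.

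Consider the two sets $W_e$ and $W_f$, merging them if they intersect. The resulting sets are connected and have diameter at most $5\ell$. Let $U$ be the union of those on which $\mathbf 1_B$ is not constant. Then $\mathbf 1_{B\setminus U}$ is constant on $W_e$ and on $W_f$, so $\langle\nu_F,\mathbf 1_B\rangle=\langle\nu_F,\mathbf 1_{B\cap U}\rangle$.

Let $B_0$ be the set of sites of $B$ within distance $5\ell$ of its complement. Then $B\cap U\subset B_0$, so
$$\mathcal I(\mathbf 1_B)\le\sum_{u\in B_0}\mathcal I(\mathbf 1_{\{u\}}),\qquad |B_0|\le CR\ell. \tag{3}$$

*Step 3: one coordinate.* As $y_u$ varies, only the weights in a set $H$ of at most $C\ell^2$ edges change. Let $T_0$ be the minimum spanning tree when these edges have weight $-\infty$, and let $F_0$ be the minimum spanning forest of $G-H$. By Kruskal's rule, for all values of $y_u$,
$$T_0\setminus H\subset T(y)\subset F_0\cup H.$$
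Since $T_0\setminus H\subset F_0$ has at least $n-1-|H|$ edges, $|F_0\setminus T_0|\le|H|$. Thus $T(y)$ is determined by the order of the at most $2|H|$ edges in $H\cup(F_0\setminus T_0)$, and only these edges can enter or leave it.

By Lemma 2(i), each of the $C\ell^4$ pairwise comparisons changes at most $CQ\ell^2$ times. Each change alters at most $C\ell^2$ edges. Hence (2) gives $\mathcal I(\mathbf 1_{\{u\}})\le CQ\ell^8$. Together with (3) and Step 1, this proves the lemma. ∎

**Lemma 6 (size of the second-stage flow).** *Let $\beta\in[0,1]^n$ and $\mu_0\ge1$. W.h.p., for all $\mu\le\mu_0$, the flow of $\hat\beta^{\rm sp}$ satisfies $\|z\|_\infty\le5\mu_0\ell^{14}$.*

*Proof.* Call an edge *light* if $w_e(y)<\ell^{-11}$. Suppose that light edges connect a set of $\ell^3$ sites. This set contains $j=\lceil\ell/25\rceil$ sites with disjoint windows. They lie within distance $\ell^3$ of the first, and their values of $\tilde\beta$ lie within $\ell^{-8}$ of its value.

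For a fixed choice of such sites, these values are independent. Each is the mean of $\epsilon$ on its window plus an independent variable, so its density is at most $\ell$. The probability that such a set exists is therefore at most
$$n(9\ell^6\cdot2\ell^{-7})^{j-1}\le n^{-10}.$$

Work on the complementary event, with $\tilde\beta=\bar\beta$ and $\|y\|_\infty\le\log n$. A tree edge that is not light carries flow at most $\mu\ell^{11}$. For a light tree edge $e$, delete $e$ and all edges that are not light from $T^*$. Let $A$ be the component of one endpoint of $e$. Then $|A|\le\ell^3$, and (F1) gives $|z_e|\le2\ell^3\log n+4\mu\ell^{14}$. ∎

**Lemma 7 (large second penalty).** *Let $\beta$ be a $(k,r)$-island signal. If $\|y\|_\infty\le\log n$ and $\mu\ge4r^2\log^2n$, then $\|\hat\beta^{\rm sp}-\beta\|^2\ge kr^2/4$.*

*Proof.* We show that each tile contributes at least $r^2/4$. This is clear if the fit is at most $1/2$ on the whole island. Otherwise, let $A$ be a $T^*$-component of $\{\hat\beta^{\rm sp}>1/2\}$ that meets the island.

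All weights are at most $2\log n$. Unless $A=\mathcal V$, (F1) gives
$$|A|\log n\ge(y-\hat\beta^{\rm sp})(A)\ge\mu/(2\log n).$$
In either case $|A|\ge2r^2$. Since $T^*\subset G$, the set $A$ contains a lattice-connected set of $2r^2$ sites that meets the island. This set lies in the tile, and at least $r^2$ of its sites have true value zero. ∎

**Lemma 8 (large pilot penalty).** *In the setting of Theorem 2, put $\lambda_0=n^{1/1000}$. There is a $(k,r)$-island signal such that, with probability $1-O(n^{-2\gamma})$,*
$$\|\hat\beta^{\rm sp}-\beta\|^2\ge kr^2/8\qquad\text{for all }\lambda\ge\lambda_0,\ \mu>0.$$

*Proof. Step 1: candidate edges.* Put $M=\lfloor\lambda_0^{1/3}\rfloor$ and fix $T_q$. Its *skeleton* consists of the edges with more than $M$ vertices on each side. The skeleton is a subtree with at most $n/M$ leaves. Deleting its edges leaves at each skeleton vertex a *bush* of at most $3M+1$ sites.

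Split the skeleton into at most $3n/M$ paths, each with at most $M$ edges and with interior vertices of skeleton degree two. For such a path $e_1,\dots,e_J$, let $A_i$ be the bush between $e_i$ and $e_{i+1}$. Put $S_j=\sum_{i<j}\epsilon(A_i)$. Call $e_j$ a *candidate* if $S_j$ is within $r^2+1$ of $\max_iS_i$ or of $\min_iS_i$. Candidates depend on neither $\beta$ nor $\lambda$.

The squared number of candidates on the path is at most four times the number of pairs $(i,j)$ with $|S_i-S_j|\le r^2+1$. Since $\operatorname{Var}(S_i-S_j)\ge|i-j|$, the expected number of these pairs is at most $Cr^2M^{3/2}$. The expected number of candidates in $T_q$ is thus at most $CrnM^{-1/4}$.

*Step 2: the signal.* Pack at least $cn/r^4$ disjoint tiles into $[N/4,3N/4]^2$. Call a tile *bad* if, for one of its lattice edges $uv$ and some $q$, the $T_q$-path from $u$ to $v$ contains a candidate. Such a path either goes beyond distance $D=M^{1/12}$ from $u$ or has a candidate within that distance. By (A2), the expected fraction of bad tiles is at most
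$$CQr^4\big(D^{-\kappa}+D^2rM^{-1/4}\big)\le CQr^5M^{-\kappa/12}\le n^{-2\gamma}.$$

At least half of the tiles are therefore bad with probability at most $2n^{-2\gamma}$ each. Among these, choose $k$ at mutual distance at least $L=n^{1/10}$. This is possible because greedy selection yields at least $cn^{4/5}$ tiles. Put an island in each chosen tile. By Markov's inequality, with probability at least $1-4n^{-2\gamma}$, at least $k/2$ of the chosen tiles are not bad.

*Step 3: pilot fits jump only at candidates.* A connected set that meets $i\ge2$ islands has at least $iL/3$ sites. Hence $\beta(A)\le r^2+3r^2|A|/L$ for every connected $A$. Also $|y(\mathcal V)|/n\le n^{-0.4}$ w.h.p. By Lemma 3, w.h.p. all fits $b=b^{T_q}(y)$ with $\lambda\ge\lambda_0$ satisfy
$$\|b\|_\infty\le11\lambda_0^{-1}\log n\le1/(4M^2).$$

An edge outside the skeleton carries flow at most $2M\log n<\lambda$, so $b$ does not jump there. On a skeleton path, the forward flows satisfy $z_{i+1}-z_i=(y-b)(A_i)$. The bushes of the path form a connected set of at most $4M^2<L$ sites, which meets at most one island. Thus
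$$|(z_j-z_i)-(S_j-S_i)|\le r^2+1.$$
A jump at $e_j$ requires $|z_j|=\lambda$, while $|z_i|\le\lambda$ for all $i$. So $e_j$ must be a candidate.

Consequently, all weights vanish on a tile that is not bad. Its sites are then joined in $T^*$ by edges of weight zero, and $\hat\beta^{\rm sp}$ is constant on it. Each such chosen tile contributes at least $r^2/4$ to the error. ∎

## D Proof of Theorem 1

Let $\theta_1<\dots<\theta_K$ be the values of $\beta$, so that $K\le1+1/\delta$. Let $\mathcal B$ be the set of sites $u$ for which $\beta$ is not constant on $W_u$. Then $|\mathcal B|\le CV\ell^2$. Put $I_i=\{u\notin\mathcal B:\beta_u=\theta_i\}$.

Apply Lemma 2 to both $\beta$ and the zero signal, and Lemma 3 to the zero signal. W.h.p.,
$$\bar\beta_u=\theta_i+\xi_u,\qquad|\xi_u|\le\delta/4\qquad(u\in I_i). \tag{4}$$
We work on this event, intersected with $\{\|\epsilon\|_\infty\le4\sqrt{\log n}\}$ and the events of Lemma 4 for $I_1,\dots,I_K$.

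Let $t_1<\dots<t_J$ be the distinct pilot values. The all-pairs tree joins equal values by edges of weight zero, and joins consecutive values by exactly one edge. A feasible $b$ in (1) therefore has a common value $b_{(j)}$ on $\{\bar\beta=t_j\}$. Its penalty is $\mu\mathcal P(b)$, where
$$\mathcal P(b)=\sum_{j<J}\frac{|b_{(j+1)}-b_{(j)}|}{t_{j+1}-t_j}.$$

*The noise.* Let $\epsilon^1$ be zero on $\mathcal B$, and on each $I_i$ let it be $\epsilon$ minus its mean over $I_i$. Then $\epsilon^0=\epsilon-\epsilon^1$ satisfies $\mathbb E\|\epsilon^0\|^2\le|\mathcal B|+K$.

By (4), the set $\{\bar\beta>t_j\}$ splits at most one $I_i$. Since $\epsilon^1$ sums to zero on each $I_i$ and $\ell\asymp\log^6n$, Lemma 4 gives
$$|\epsilon^1(\{\bar\beta>t_j\})|\le\frac{C\ell^2\log^{3/2}n}{t_{j+1}-t_j}\le\frac{\mu}{t_{j+1}-t_j}.$$
Summation by parts yields
$$|\langle\epsilon^1,b\rangle|\le\mu\mathcal P(b)\qquad\text{for every feasible }b. \tag{5}$$

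*A comparison vector.* Let $\psi$ equal $\theta_i$ on $[\theta_i-\delta/4,\theta_i+\delta/4]$. Extend it linearly between these intervals and constantly beyond them. It is 2-Lipschitz. Put $b^*_u=\psi(\bar\beta_u)$.

By (4), $\|b^*-\beta\|^2\le|\mathcal B|$. Each term of $\mathcal P(b^*)$ is at most 2, and it vanishes when $t_j$ and $t_{j+1}$ lie in the same interval. At most $|\mathcal B|$ pilot values lie outside the intervals. Hence $\mathcal P(b^*)\le4|\mathcal B|+2K$.

Comparing the objective (1) at $\hat\beta^{\rm all}$ and $b^*$, and using (5), gives
$$\tfrac12\|\hat\beta^{\rm all}-\beta\|^2\le\tfrac12\|b^*-\beta\|^2+\|\epsilon^0\|\,\|\hat\beta^{\rm all}-b^*\|+2\mu\mathcal P(b^*).$$
Therefore $\|\hat\beta^{\rm all}-\beta\|^2\le C\{\|\epsilon^0\|^2+\mu(|\mathcal B|+K)\}$. The expectation of this bound is at most $C\mu V\ell^2\le CV\log^{26}n$.

On the exceptional event, the loss is at most $n(1+\|y\|_\infty)^2$. By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to the risk. ∎

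## E Proof of Lemma 1

Divide each coordinate axis into intervals with lengths in $[R,2R]$. This partitions the lattice into at most $n/R^2$ blocks. Obtain $\epsilon'$ from $\epsilon$ by resampling all block means, and put $T'=T(\beta+\epsilon')$. Resampling one block at a time and applying Lemma 5 gives
$$\mathbb E|T(y)\triangle T'|\le CQ\ell^9n/R^2. \tag{6}$$

Partition $T'$ into connected pieces $P$ with $R^2\le|P|\le4R^2$. To do so, root it at a leaf and repeatedly detach a minimal descendant subtree with at least $R^2$ vertices. Each has at most $3R^2$ vertices, and the final remainder can be merged with an adjacent piece. The partition depends only on $\epsilon'$.

*The pieces carry noise.* A piece is covered by a lattice walk of at most $8R^2$ steps, so it meets at most $CR$ blocks. Given $\epsilon'$, the variables $\epsilon(B)/\sqrt{|B|}$ are independent standard normal. Thus $\epsilon(P)$ is conditionally Gaussian, with variance
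$$\sum_B\frac{|P\cap B|^2}{|B|}\ge\frac{|P|^2}{CR\cdot4R^2}\ge cR.$$
It follows that $X=\sum_P|\epsilon(P)|$ has conditional mean at least $cnR^{-3/2}$. It is also a $\sqrt n$-Lipschitz function of those normal variables. Since $n/R^3\ge n^{0.1}$, Gaussian concentration gives $X\ge c_1nR^{-3/2}$ w.h.p., for some $c_1>0$.

*The penalty cannot remove it.* At most $n/R^2$ edges of $T'$ join different pieces. By (6) and Markov's inequality, with probability at least $1-\omega^{-1}$, at most $C\omega Q\ell^9n/R^2$ edges of $T(y)$ do so. Moreover, $T(y)=T^*$ w.h.p. by Lemma 2. By (F1) and Lemma 6, for all $\mu\le\mu_0$,
$$\sum_P|(y-\hat\beta^{\rm sp})(P)|\le C\omega Q\mu_0\ell^{23}\frac n{R^2}\le\frac C\ell\,nR^{-3/2}.$$
Since $\ell\to\infty$,
$$\|\hat\beta^{\rm sp}-\beta\|_1\ge X-\sum_P|(y-\hat\beta^{\rm sp})(P)|\ge\tfrac12c_1nR^{-3/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

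## F Proofs of Theorems 2 and 3

In both proofs, put $\mu_0=4r^2\log^2n$. Lemma 7 handles all $\mu\ge\mu_0$.

*Theorem 2.* Take the signal of Lemma 8, which settles the case $\lambda\ge n^{1/1000}$. For smaller $\lambda$, apply Lemma 1 with $\omega=n^{2\gamma}$. Here $\ell\le Cn^{0.002}\log^2n$, so
$$R\le n^{0.096+10\gamma}\log^Cn\le n^{0.1}.$$
The loss for $\mu\le\mu_0$ is therefore at least $cn^{0.7}\ge kr^2$. In every case, with probability $1-O(n^{-2\gamma})$, the loss is at least $kr^2/8\ge Vn^\gamma/32$ for all $\mu>0$. ∎

*Theorem 3.* Apply Lemma 1 with $\omega=\log n$. Then $R\le r^4\log^Cn\le n^{0.3}$, where $C$ depends on $a$. For $\mu\le\mu_0$, the loss is at least $cnr^{-12}\log^{-3C}n$. The claim follows because $nr^{-12}\ge kr^2$. ∎

## References

Aizenman, M., Burchard, A., Newman, C. M., and Wilson, D. B. (1999). Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures & Algorithms*, 15.

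Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

Eppstein, D. (1994). Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46.

Grimmett, G. (1999). *Percolation*, 2nd edition. Springer.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *Conference on Learning Theory*.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110.

Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Annals of Probability*, 40.

Kesten, H. (1987). Hitting probabilities of random walks on $\mathbb Z^d$. *Stochastic Processes and their Applications*, 25.

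Kolmogorov, V., Pock, T., and Rolínek, M. (2016). Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9.

Li, F. and Sang, H. (2019). Spatial homogeneity pursuit of regression coefficients for large datasets. *Journal of the American Statistical Association*, 114.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Padilla, O. H. M., Sharpnack, J., Scott, J. G., and Tibshirani, R. J. (2018). The DFS fused lasso: Linear-time denoising over general graphs. *Journal of Machine Learning Research*, 18.

van den Berg, J. and Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22.

Xu, S., Fan, Z., and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662.

Zhang, X., Liu, J., and Zhu, Z. (2019). Distributed linear model clustering over networks: A tree-based fused-lasso ADMM approach. arXiv preprint.

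Zhang, X., Yu, S., Zhu, Z., and Wang, X. (2024). Spatial heterogeneous additive partial linear model: A joint approach of bivariate spline and forest lasso. arXiv:2404.11579.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101.
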